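\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\allowdisplaybreaks

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\NF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\off}{\Phi_{\mathrm{off}}}
\newcommand{\lp}{\lambda_{1\sim p}}
\newcommand{\ld}{\lambda_{1\sim d}}

\title{The Exact Optimal Rate of Oja's Algorithm for Online PCA}
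\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest mean squared error that Oja's algorithm can reach from a random initial guess with $n$ samples and deterministic learning rates. For every subspace dimension and every distribution with an eigenvalue gap and finite fourth moments, it equals $(\Phi_*+o(1))/n$ for an explicit constant $\Phi_*$. The upper bound comes from a finite-sample inequality. Where the previous bound exceeds the error of offline PCA by a factor $\rho$, ours exceeds it by at most $1+\ln\rho$. We also find the exact optimum for learning rates that do not depend on $n$. Finally, for Gaussian data whose largest unwanted eigenvalue has high multiplicity, we prove that rates chosen adaptively from the past cannot improve on $\Phi_*$ by a fixed fraction.
\end{abstract}

\smallskip
{\bf Key words.} Principal component analysis, Oja's algorithm, Learning rates, Exact constants, Lower bounds

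\smallskip
{\bf AMS subject classifications.} 62H25, 62L20, 68W27, 65F15

\section{Introduction}

Principal component analysis (PCA) seeks the subspace that carries most of the second moment of a random vector $X\in\R^d$. Let $\Sigma=\E XX^\T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$, and suppose that $\gamma=\lambda_p-\lambda_{p+1}>0$. The task is to estimate $\cU_*=\operatorname{span}(u_1,\dots,u_p)$ from $n$ independent samples. The error is $\NF{\sin\Theta}^2$, where $\Theta$ holds the canonical angles between the estimate and $\cU_*$. Throughout, $i$ runs over $p+1,\dots,d$, $j$ runs over $1,\dots,p$, and
\[
g_{ij}=\lambda_j-\lambda_i,\qquad h_{ij}=\E\,(u_i^\T X)^2(u_j^\T X)^2 .
\]
For centered Gaussian data $h_{ij}=\lambda_i\lambda_j$. Offline PCA diagonalizes the empirical second moment matrix. By first-order perturbation theory (see \cite{And} for the Gaussian case), the limit law of $n$ times its error has mean
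\[
\off=\sum_{i,j}\frac{h_{ij}}{g_{ij}^2}.
\]

Oja's algorithm \cite{Oja,OK} stores only a $d\times p$ matrix. At step $t$ it multiplies this matrix by $I+\eta_tX_tX_t^\T$ and orthonormalizes the columns. Convergence from a random initial guess at a nearly optimal rate was proved by Jain et al.~\cite{JJKNS} and Li et al.~\cite{LWLZ} for $p=1$. Allen-Zhu and Li \cite{AL}, Liang et al.~\cite{LGWLL} and Huang et al.~\cite{HNW} treated general $p$.

Our starting point is the main theorem of Liang \cite[Theorem~3.1]{Liang}, whose leading term has no logarithm. It assumes that $\Sigma^{-1/2}X$ has sub-Gaussian norm $\psi$, and it uses $\eta_t=C_\eta/(\gamma t)$ after a warm-up of $N_o$ steps. Conditionally on an event of probability $1-\delta$, it bounds the mean error by
\begin{equation}\label{eq:liang}
\frac1{1-\delta}\Big(\frac{64C_\eta\psi^4\varphi(\Lambda)}{n}+\frac{CpN_o^2}{n^2}\Big),
\qquad \varphi(\Lambda)=\frac1\gamma\sum_{i,j}\frac{\lambda_i\lambda_j}{g_{ij}} .
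\end{equation}
Here $N_o\asymp pB^2(\delta\gamma)^{-2}\ln^4(dB/(\delta\gamma))$, where $B$ bounds the noise $XX^\T-\Sigma$. In the worst case over spectra, this has the order of the minimax bound of Vu and Lei \cite{VL}. On a given spectrum it can be much larger than $\off/n$. To measure the loss, put
\[
\varphi=\frac1\gamma\sum_{i,j}\frac{h_{ij}}{g_{ij}}\le16\psi^4\varphi(\Lambda),\qquad
\rho=\frac{\varphi}{\off},\qquad \kappa=\frac{\lambda_1-\lambda_d}{\gamma},
\]
so that $1\le\rho\le\kappa$.

Later work has sharpened other aspects of the theory. Lunde et al.~\cite{LSW} obtained a distributional approximation for $p=1$ under moment conditions. Xu and Li \cite{XL} did so for all $p$ and sub-Gaussian data, together with spectral norm bounds that are sharp up to logarithms. Both use a constant learning rate. Gu et al.~\cite{GKTY} studied the gap-free problem. Pham et al.~\cite{PRS} proved a bound for general learning rates. They also showed that a different estimator, which combines several warm-up runs with iterate averaging, has leading error of order $\off\ln(1/\delta)/n$ for bounded data. To our knowledge, no bound for Oja's iterate itself goes below the order $\varphi/n$; see Table~\ref{tab}.

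\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Paper & Data & Leading term of $n\NF{\sin\Theta}^2$ & Sense\\
\hline
Liang \cite{Liang} & sub-Gaussian & $64C_\eta\psi^4\varphi(\Lambda)/(1-\delta)$ & conditional mean\\
Xu and Li \cite{XL} & sub-Gaussian & of order $\varphi\ln n$ & in distribution\\
Pham et al.~\cite[Cor.~1]{PRS} & bounded & $C(p,\delta)\,\gamma^{-2}\sum h_{ij}$ & probability $1-\delta$\\
\hline
This paper & four moments & $\Phi_*\le\varphi\,(1+\ln\rho)/\rho$ & unconditional mean\\
\hline
\end{tabular}
\caption{Results for the last iterate of Oja's algorithm from a random initial guess.}\label{tab}
\end{table}

Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that, whenever $\E|X|^4<\infty$,
\begin{equation}\label{eq:headline}
\lim_{n\to\infty}n\inf_{\eta_1,\dots,\eta_n}\E\NF{\sin\Theta}^2
=\Phi_*:=\Big(\int_0^\infty\sqrt{F(s)}\,ds\Big)^2,
\qquad F(s):=\sum_{i,j}h_{ij}\ee^{-2g_{ij}s}.
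\end{equation}
The gain over \eqref{eq:liang} can be polynomial in $d$. For Gaussian data with $p=1$ and spectrum $(1,1-d^{-1/2},\frac12,\dots,\frac12)$, one has $\varphi\sim d^{3/2}$, while $\Phi_*\le(\sqrt d+\sqrt{2d})^2\le6d$. We also prove the following.
\begin{itemize}
\item The worst loss $\Phi_*/\off$ against offline PCA is $(\frac14+o(1))\ln\kappa$. So Oja's algorithm is not optimal on every instance, however it is tuned.
\item Among rates that do not depend on $n$, harmonic rates are exactly optimal, and their constant lies between $\varphi/4$ and $\varphi$. Knowing $n$ is therefore necessary to go below the order $\varphi/n$.
\item Liang \cite[Section~5]{Liang} asks how much adaptive learning rates can help when rare events are discarded. For Gaussian data and rates chosen from the past, we show that the gain vanishes as the multiplicity of $\lambda_{p+1}$ grows. This includes the high-dimensional spiked model.
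\end{itemize}

Several ideas come from earlier work. The entrywise recursion for the tangent matrix is that of \cite{LWLZ,LGWLL,Liang}. Using the randomness of the initial guess after conditioning on all the data goes back to \cite{JJKNS}. The expansion of the matrix product in Section~\ref{sec:pf-window} is the Hoeffding decomposition used in \cite{LSW}. For least squares, Ge et al.~\cite{GKKN} found that a known horizon reduces a condition number loss to a logarithmic one, and Pan et al.~\cite{PYZ} fitted the schedule to the spectrum. Li et al.~\cite{FSL} optimized a model of the loss in which, as here, the best schedule is read off from a forgetting kernel in intrinsic time. We do not claim that variational step as new. Our contribution is to show that its value is the true optimum of Oja's nonlinear iteration, and to prove the horizon-free and adaptive lower bounds.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states four lemmas and derives the theorems from them. The lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} records the limits of the results.

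\subsection{Notation}
We write $\lambda_{a\sim b}=\lambda_a+\dots+\lambda_b$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\NF{\cdot}$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a random scalar, vector or matrix, $\|Z\|_{L^q}=(\E\NF{Z}^q)^{1/q}$ and $\E[Z;\HH]=\E[Z\mathbf 1_{\HH}]$. Rows of $(d-p)\times p$ matrices are indexed by $i=p+1,\dots,d$. We put $G=[g_{ij}]$ and write $\circ$ for the entrywise product.

\section{Preliminaries}\label{sec:prelim}

The algorithm commutes with orthogonal changes of coordinates. We therefore take $\Sigma=\Lambda$ diagonal, with diagonal blocks $\bar\Lambda$ and $\underline\Lambda$ of sizes $p$ and $d-p$, and write
\[
X=\begin{bmatrix}x\\y\end{bmatrix},\quad x\in\R^p,\qquad
V_*=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad
L(W)=\begin{bmatrix}I_p&0\\W&I_{d-p}\end{bmatrix}.
\]
Then $\cU_*=\operatorname{span}V_*$, $\E yx^\T=0$ and $h_{ij}=\E y_i^2x_j^2$.

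\subsection{Canonical Angles}
Let $\cU$ have dimension $p$, and let $P$ be the orthogonal projector onto $\cU^\perp$. The sines of the canonical angles $\Theta(\cU)$ between $\cU$ and $\cU_*$ are the singular values of $PV_*$. If $\cU=\operatorname{span}L(T)V_*$, we call $T$ its \emph{tangent matrix}. The nonzero singular values of $T$ are the tangents of the nonzero angles, so
\begin{equation}\label{eq:sintan}
\NF{\tan\Theta(\cU)}=\NF T,\qquad \frac{\NF T^2}{1+\NF T^2}\le\NF{\sin\Theta(\cU)}^2\le\NF T^2 .
\end{equation}
If $M$ is invertible and $P'$ is the projector onto $(M\cU)^\perp$, then $PM^{-1}=PM^{-1}P'$. Hence
\begin{equation}\label{eq:back}
\NF{PM^{-1}V_*}\le\NF{\sin\Theta(M\cU)}\qquad\text{if }\|M^{-1}\|_2\le1 .
\end{equation}

\subsection{Fourth Moments}
If $\E|X|^4<\infty$, compactness of the unit sphere in the range of $\Lambda$ gives a finite $K\ge1$ with
\begin{equation}\label{eq:K}
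\E(v^\T X)^4\le K(v^\T\Lambda v)^2\qquad\text{for all }v\in\R^d .
\end{equation}
One can take $K=3$ for Gaussian data and $K=16\psi^4$ in the setting of \eqref{eq:liang}. Clearly $h_{ij}\le K\lambda_i\lambda_j$. For a deterministic matrix $M$, the triangle inequality in $L^2$, applied to the squared entries of $MX$, gives
\begin{equation}\label{eq:mom}
\|MX\|_{L^4}^2\le\sqrt K\,\tr(M\Lambda M^\T).
\end{equation}

\subsection{Algorithm and Assumptions}
Let $\Omega\in\R^{d\times p}$ have independent standard Gaussian entries, and let $U^{(0)}$ be an orthonormal basis of its column space. Given learning rates $\eta_t>0$, Oja's algorithm computes
\[
U^{(t)}=\text{an orthonormal basis of }\operatorname{span}\big((I+\eta_tX_tX_t^\T)U^{(t-1)}\big),\qquad t=1,\dots,n .
\]
We write $\Theta_t$ and $T_t$ for the angles and the tangent matrix of $\operatorname{span}U^{(t)}$. Neither depends on the choice of bases. The following is assumed everywhere.

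\begin{assumption}
The samples $X_t$ are independent copies of $X$, independent of $\Omega$. Moreover $\gamma>0$ and \eqref{eq:K} holds.
\end{assumption}

The rates are deterministic except in Section~\ref{sec:adaptive}. For $0\le t\le n$ we set
\[
s_t=\sum_{k=t+1}^n\eta_k,\qquad Q_t=\sum_{k=t+1}^n\eta_k^2,\qquad Q=Q_0 .
\]

\section{Main Results}\label{sec:main}

For the upper bound we follow the trajectory that starts at $\cU_*$, together with its derivative with respect to the starting point. A block factorization then expresses the randomly started trajectory exactly through these two objects. No analysis of a warm-up phase is needed.

\subsection{Increments of One Iteration}
Given $W\in\R^{(d-p)\times p}$, a sample $X$ and a rate $\eta$, put
\[
a=y-Wx,\qquad b=x+W^\T y,\qquad \xi=x^\T b,\qquad r=|W^\T y| .
\]

\begin{lemma}\label{lm:step}
\begin{enumerate}
\item If $1+\eta\xi\ne0$, then
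\begin{equation}\label{eq:factor}
(I+\eta XX^\T)L(W)=L(W^+)\begin{bmatrix}A&\eta xy^\T\\0&D\end{bmatrix},\qquad W^+=W+\frac{\eta\,ab^\T}{1+\eta\xi},
\end{equation}
where $A$ is invertible, $A^{-1}=I-\eta xb^\T/(1+\eta\xi)$ and $D=I+\eta ay^\T/(1+\eta\xi)$.
\item If $\eta r^2\le2$, then $1+\eta\xi\ge\frac12$. Put $w=(1+\eta\xi)^{-1}$ in this case and $w=0$ otherwise. Then
\begin{equation}\label{eq:w}
0\le w\le2,\qquad|w-1|\le\eta(3|x|^2+r^2),\qquad w|b_j|\le|x_j|+2r,\qquad\eta w|x||b|\le1 .
\end{equation}
\end{enumerate}
\end{lemma}

The last two inequalities in \eqref{eq:w} are the reason four moments suffice.

\subsection{Whole Iteration Process with the Exact Initial Guess}
Fix $\theta$ with
\begin{equation}\label{eq:small}
0<\theta\le\tfrac1{50},\qquad K\lp\ld\,Q\le\theta^4 .
\end{equation}
In particular $\eta_tg_{ij}\le\theta^2$. We define matrices $W_t$ and linear maps $J_t$ on $\R^{(d-p)\times p}$, starting from $W_0=0$ and the identity map $J_0$. Call step $t$ \emph{active} if $\NF{W_{t-1}}\le1/\theta$. At an active step, form $a,b,r,w$ from $W_{t-1},X_t,\eta_t$ and set
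\[
W_t=W_{t-1}+\eta_tw\,ab^\T,\qquad J_tZ=(I+\eta_tw\,ay^\T)(J_{t-1}Z)(I-\eta_tw\,xb^\T).
\]
At any other step, obtain $W_t$ and $J_tZ$ by multiplying the entries of $W_{t-1}$ and $J_{t-1}Z$ by $1-\eta_tg_{ij}$. Let $\HH_1$ be the event that all $n$ steps are active and satisfy $\eta_tr^2\le2$. On $\HH_1$, the $W_t$ are the tangent matrices of Oja's iteration started at $\cU_*$.

\begin{lemma}\label{lm:ref}
Under \eqref{eq:small} the following hold.
\begin{enumerate}
\item $\|(W_n)_{ij}\|_{L^2}^2\le\big(\sqrt{h_{ij}}+50\theta\sqrt{K\lambda_i\lambda_j}\big)^2\sum_{t=1}^n\eta_t^2\ee^{-2g_{ij}s_t}$ for all $i,j$.
\item $\PP(\HH_1)\ge1-65\theta^6$.
\item $\E\NF{J_nZ}^2\le65\,\ee^{-2\gamma s_0}\NF Z^2$ for every deterministic $Z$.
\end{enumerate}
\end{lemma}

\subsection{Estimation with a Random Initial Guess}
We first treat general learning rates.

\begin{theorem}\label{thm:any}
Assume \eqref{eq:small} and let $0<\delta<1$. There is an event $\HH$ with $\PP(\HH)\ge1-\delta-65\theta^6$ such that
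\[
\E\big[\NF{\tan\Theta_n}^2;\HH\big]^{1/2}\le
\Big(\sum_{i,j}\big(\sqrt{h_{ij}}+50\theta\sqrt{K\lambda_i\lambda_j}\big)^2\sum_{t=1}^n\eta_t^2\ee^{-2g_{ij}s_t}\Big)^{1/2}+\frac{d^{7/2}}{\delta}\ee^{-\gamma s_0}.
\]
\end{theorem}

\begin{proof}
On $\HH_1$, repeated use of \eqref{eq:factor} gives
\[
(I+\eta_nX_nX_n^\T)\cdots(I+\eta_1X_1X_1^\T)=L(W_n)\begin{bmatrix}\mathbf A&\mathbf C\\0&\mathbf D\end{bmatrix},
\qquad \mathbf DZ\mathbf A^{-1}=J_nZ ,
\]
where the blocks depend only on the samples. Split $\Omega$ into its first $p$ rows $\Omega_1$ and the remaining rows $\Omega_2$, and put $\Xi=\Omega_1+\mathbf A^{-1}\mathbf C\Omega_2$. Multiplying the factorization by $\Omega$ shows that, if $\Xi$ is invertible,
\begin{equation}\label{eq:couple}
T_n=W_n+J_n(\Omega_2\Xi^{-1}).
\end{equation}

Given the samples and $\Omega_2$, the matrix $\Xi$ is a shifted standard Gaussian matrix. Its inverse can be bounded whatever the shift, by a standard argument (cf.~\cite{SST}). Given all rows but one, the distance from the remaining row to their span is the modulus of a normal variable of variance one. It is below $\delta/p$ with probability at most $\delta/p$. The reciprocals of these $p$ distances are the column norms of $\Xi^{-1}$. Hence $\HH=\HH_1\cap\{\NF{\Xi^{-1}}\le p^{3/2}/\delta\}$ has the stated probability.

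By Lemma~\ref{lm:ref}, the squared Hilbert--Schmidt norm of $J_n$ has mean at most $65p(d-p)\ee^{-2\gamma s_0}$. As $J_n$ is independent of $\Omega_2$,
\[
\E\big[\NF{T_n-W_n}^2;\HH\big]\le65p^5(d-p)^2\delta^{-2}\ee^{-2\gamma s_0}\le d^7\delta^{-2}\ee^{-2\gamma s_0}.
\]
The last step uses $p^5(d-p)^2\le5^52^2(d/7)^7$. Now add the bound on $W_n$ from Lemma~\ref{lm:ref}.
\end{proof}

Next we construct the rates. Let $f$ be a positive continuous probability density on $[0,\infty)$. Choose $S$ and $\theta$ with
\begin{equation}\label{eq:param}
S\ge\frac{4\ln(nd)}{\gamma},\qquad 0<\theta\le\frac1{50},\qquad n\theta^5\ge K\lp\ld S^2,
\end{equation}
and define a density $\tilde f$ on $[0,S]$ and the rates by
\begin{equation}\label{eq:rates}
\tilde f=\frac{(1-\theta)f}{\int_0^Sf}+\frac\theta S,\qquad \int_0^{s_t}\tilde f=1-\frac tn,\qquad\eta_t=s_{t-1}-s_t .
\end{equation}
Put $F_\theta(s)=\sum_{i,j}(h_{ij}+\theta K\lambda_i\lambda_j)\ee^{-2g_{ij}s}$ and $\Phi_\theta=(\int_0^\infty\sqrt{F_\theta})^2$.

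\begin{theorem}[Main theorem]\label{thm:main}
Assume \eqref{eq:param} and use the rates \eqref{eq:rates}. There is an event $\HH$ with $\PP(\HH)\ge1-66\theta^6$ such that
\begin{equation}\label{eq:main}
\E\big[\NF{\tan\Theta_n}^2;\HH\big]\le\frac{1+C\theta}{n}\int_0^\infty\frac{F_\theta(s)}{f(s)}\,ds+n^{-5},
\end{equation}
where $C$ is an absolute constant. For $f\propto\sqrt{F_\theta}$ the integral equals $\Phi_\theta$. With this $f$ and the smallest admissible $S$ and $\theta$, for every fixed distribution,
\begin{equation}\label{eq:uncond}
\E\NF{\sin\Theta_n}^2\le\frac{\Phi_*+o(1)}{n}\qquad\text{as }n\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
The density $\tilde f$ has mass $1/n$ on $[s_t,s_{t-1}]$, so the Cauchy--Schwarz inequality gives $\eta_t^2\le n^{-1}\int_{s_t}^{s_{t-1}}1/\tilde f$. Thus $Q\le S^2/(\theta n)$, and \eqref{eq:small} holds. Since $\eta_tg_{ij}\le\theta^2$ and $\tilde f\ge(1-\theta)f$,
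\[
\sum_t\eta_t^2\ee^{-2g_{ij}s_t}\le\frac{\ee^{2\theta^2}}{(1-\theta)n}\int_0^\infty\frac{\ee^{-2g_{ij}s}}{f(s)}\,ds .
\]
Also $(\sqrt{h_{ij}}+50\theta\sqrt{K\lambda_i\lambda_j})^2\le(1+2500\theta)(h_{ij}+\theta K\lambda_i\lambda_j)$.

Apply Theorem~\ref{thm:any} with $\delta=\theta^6$ and square it, using $(z_1+z_2)^2\le(1+\theta)z_1^2+2z_2^2/\theta$. We have $s_0=S$, and \eqref{eq:param} implies $\theta^{-5}\le n$. So the second term is at most $2d^7\theta^{-13}(nd)^{-8}\le n^{-5}$. This proves \eqref{eq:main}.

The complement of $\HH$ adds at most $66p\theta^6$ to $\E\NF{\sin\Theta_n}^2$. For the smallest $S$ and $\theta$ we have $\theta^6=O\big((n^{-1}\ln^2n)^{6/5}\big)=o(1/n)$. Finally $\Phi_\theta\to\Phi_*$ by dominated convergence, which gives \eqref{eq:uncond}.
\end{proof}

To have $\PP(\HH)\ge1-\delta$, it suffices that
\[
n\ge C\delta^{-5/6}K\lp\ld\gamma^{-2}\ln^2(nd).
\]
This condition takes the place of the warm-up length $N_o$ in \eqref{eq:liang}, and $n^{-5}$ takes the place of the remainder $pN_o^2/n^2$. If $x$ and $y$ are independent, then $\Phi_\theta=(1+K\theta)\Phi_*$. In all cases $\Phi_\theta\le(1+\theta)K\varphi(\Lambda)$, by the first part of the next proposition applied to the weights of $F_\theta$.

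\begin{proposition}\label{prop:size}
For any nonnegative weights $h_{ij}$, not all zero,
\[
\off\le\Phi_*\le(1+\ln\rho)\,\off\le\varphi ,
\]
and $\Phi_*\le(\frac14\ln\rho+O(\ln\ln\rho))\,\off$ as $\rho\to\infty$. Conversely, as $\kappa\to\infty$, there are nondegenerate Gaussian distributions with $p=1$ and $\Phi_*\ge(\frac14-o(1))(\ln\kappa)\,\off$.
\end{proposition}

\begin{proof}
The first inequality is $|\int v|\le\int|v|$ for the vector $v(s)=(\sqrt{h_{ij}}\,\ee^{-g_{ij}s})_{i,j}$.

By the Cauchy--Schwarz inequality, $\Phi_*\le\int F/f$ for every density $f$. For $0<\beta\le\gamma$ and $\ell>0$ take
\[
f_{\beta,\ell}(s)=\frac{\beta(1-\ee^{-\ell})}{\ell(\ee^{\beta s}-1+\ee^{-\ell})},\qquad\text{for which}\qquad
\int_0^\infty\frac{\ee^{-2gs}}{f_{\beta,\ell}(s)}\,ds=\frac{\ell}{1-\ee^{-\ell}}\Big(\frac1{2g(2g-\beta)}+\frac{\ee^{-\ell}}{2g\beta}\Big).
\]
Summing over $i,j$ gives
\begin{equation}\label{eq:family}
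\int_0^\infty\frac F{f_{\beta,\ell}}\le(1+\ell)\Big(\frac{\off}{4-2\beta/\gamma}+\frac{\gamma\ee^{-\ell}\varphi}{2\beta}\Big).
\end{equation}
Take $\beta=\gamma$ and $\ell\downarrow\ln\rho$ for the first upper bound. Take $\beta=\gamma/\ln\rho$ and $\ee^\ell=\rho\ln^2\rho$ for the second.

For the converse let $\lambda_1=2\kappa$ and place the gaps $g_{i1}$ in $[1,\kappa]$, including both endpoints. With suitable multiplicities, the probability measure that gives mass $h_{i1}/(g_{i1}^2\off)$ to $g_{i1}$ approximates $dg/(g\ln\kappa)$ weakly as closely as we wish. Then $F(s)/\off$ tends pointwise to
\[
\frac1{\ln\kappa}\int_1^\kappa g\ee^{-2gs}\,dg=\frac{1-o(1)}{4s^2\ln\kappa},\qquad\text{uniformly for }\frac{\ln\kappa}{\kappa}\le s\le\frac1{\ln\kappa}.
\]
Integrate the square root over this range and use Fatou's lemma.
\end{proof}

The optimal density depends on the spectrum, but a logarithmic loss is available without it. Since $\lambda_i\lambda_j/g_{ij}\le\lambda_p\lambda_{p+1}/\gamma$, we have $\varphi(\Lambda)\le d^2\sum\lambda_i\lambda_j/g_{ij}^2$. Apply \eqref{eq:family} to the weights $\lambda_i\lambda_j$. It follows that the density $f_{\gamma,2\ln d}$, which involves only $\gamma$ and $d$, gives
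\[
\E\big[\NF{\tan\Theta_n}^2;\HH\big]\le\frac{CK\ln d}{n}\sum_{i,j}\frac{\lambda_i\lambda_j}{g_{ij}^2}+n^{-5}.
\]

\subsection{Lower Bounds for Deterministic Learning Rates}
The bound \eqref{eq:liang} ignores an event of probability $\delta$. Our lower bounds allow the same, so they are stated for
\[
\cR_n^\delta=\inf\big\{\E[\NF{\sin\Theta_n}^2;\HH]:\PP(\HH)\ge1-\delta\big\}.
\]
No condition is placed on the size or the monotonicity of the rates.

\begin{lemma}\label{lm:window}
Suppose $F\not\equiv0$. There are $\delta_0>0$ and a function $\omega:(0,\delta_0]\to[0,1)$ with $\omega(0+)=0$, depending only on the law of $X$, with the following property. Fix $\delta\in(0,\delta_0]$ and $S>0$. For infinitely many $n$ choose rates $\eta_1,\dots,\eta_n$, which may depend on $n$, such that $\cR_n^\delta\to0$. Then $s_0>S$ for large $n$, $\max\{\eta_t:s_t\le S\}\to0$, and
\[
\cR_n^\delta\ge(1-\omega(\delta)-o(1))\sum_{t:\,s_t\le S}\eta_t^2F(s_t).
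\]
\end{lemma}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item The identity \eqref{eq:headline} holds. Moreover
\[
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ n\inf_{\eta_1,\dots,\eta_n}\cR_n^\delta=\Phi_* .
\]
\item Suppose $h_{p+1,p}>0$. With the infimum taken over infinite sequences of rates that do not depend on $n$,
\[
\lim_{\delta\downarrow0}\ \inf_{(\eta_t)}\ \limsup_{n\to\infty}\ n\cR_n^\delta=\Phi_\infty:=\inf_{0<\beta<2\gamma}\sum_{i,j}\frac{h_{ij}}{\beta(2g_{ij}-\beta)} .
\]
This value is approached by $\eta_t=1/(\beta(t+t_0))$, and $\varphi/4\le\Phi_\infty\le\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The upper bounds follow from \eqref{eq:uncond}, which also settles the case $F\equiv0$. Otherwise apply Lemma~\ref{lm:window} to nearly optimal rates. The intervals $[s_t,s_{t-1}]$ with $s_t\le S$ cover $[0,S]$, and $F$ decreases. Hence
\[
n\sum_{s_t\le S}\eta_t^2F(s_t)\ge\Big(\sum_{s_t\le S}\eta_t\sqrt{F(s_t)}\Big)^2\ge\Big(\int_0^S\sqrt F\Big)^2 .
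\]
Let $S\to\infty$ and $\delta\downarrow0$, and note that $\E\NF{\sin\Theta_n}^2\ge\cR_n^\delta$.

2. The comparison with $\varphi$ follows from the choice $\beta=\gamma$ and from $\beta(2g_{ij}-\beta)\le4\gamma g_{ij}$.

For the harmonic rates, \eqref{eq:small} holds for all $n$ with $\theta$ as small as we wish, once $t_0$ is large. Also $\ee^{-\beta s_t}\le(t+t_0+1)/(n+t_0+1)$. For $\beta<2\gamma$ this gives $n\ee^{-2\gamma s_0}\to0$ and
\[
\limsup_n n\sum_t\eta_t^2\ee^{-2g_{ij}s_t}\le\frac1{\beta(2g_{ij}-\beta)} .
\]
Theorem~\ref{thm:any}, used with $\delta/2$, yields the upper bound for every $\delta>0$.

For the lower bound suppose $\limsup n\cR_n^\delta<(1-\omega(\delta))c$ with $c$ finite. We must show $c\ge\Phi_\infty$. By Lemma~\ref{lm:window}, $\sigma_n:=\eta_1+\dots+\eta_n\to\infty$ and $\eta_n\to0$. Put $\eta(\sigma)=\eta_t$ on $(\sigma_{t-1},\sigma_t]$ and $N(\sigma)=\int_0^\sigma du/\eta(u)$. For $\sigma\in(\sigma_{n-1},\sigma_n]$ and large $n$ we have $N(\sigma)\le n$ and
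\[
\int_0^S\eta(\sigma-u)F(u)\,du\le\ee^{2\lambda_1\eta_n}\sum_{t\le n:\ \sigma_n-\sigma_t\le S+1}\eta_t^2F(\sigma_n-\sigma_t).
\]
Let $\phi=\ln N$. Then Lemma~\ref{lm:window} shows that for each $S$ and all large $\sigma$,
\begin{equation}\label{eq:anytime}
\int_0^S\frac{\ee^{\phi(\sigma)-\phi(\sigma-u)}}{\phi'(\sigma-u)}F(u)\,du=N(\sigma)\int_0^S\eta(\sigma-u)F(u)\,du\le c .
\end{equation}
By the Cauchy--Schwarz inequality, $\int_1^2\eta(\sigma-u)\,du\ge1/N(\sigma-1)$. So \eqref{eq:anytime} with $S=2$ gives $0\le\phi(\sigma)-\phi(\sigma-1)\le\ln(c/F(2))$ for large $\sigma$.

We may therefore choose $b_k\to\infty$ with $\phi(b_k)/b_k\to\beta\in[0,\infty)$. Fix a large $b_0$. For each $u\in[0,S]$, the averages of $\phi(\sigma)-\phi(\sigma-u)$ and $\phi'(\sigma-u)$ over $\sigma\in[b_0,b_k]$ tend to $\beta u$ and $\beta$, because the increments of $\phi$ are bounded. The function $(z_1,z_2)\mapsto\ee^{z_1}/z_2$ is convex for $z_2>0$. Averaging \eqref{eq:anytime} and using Jensen's inequality and Fatou's lemma, we find $\beta>0$ and
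\[
\frac1\beta\int_0^S\ee^{\beta u}F(u)\,du\le c .
\]
Let $S\to\infty$. Since $h_{p+1,p}>0$, we get $\beta<2\gamma$ and $c\ge\Phi_\infty$.
\end{proof}

\subsection{Lower Bound for Adaptive Learning Rates}\label{sec:adaptive}
Call a rule \emph{adaptive} if $\eta_t\ge0$ is a measurable function of $\Omega,X_1,\dots,X_{t-1}$ and of independent auxiliary randomness. The rule may know $n$ and $\Sigma$, so it may observe its own error. In this subsection $X\sim N(0,\Lambda)$ with $\lambda_d>0$, and $\mu$ is the multiplicity of $\lambda_{p+1}$. In the spiked model $\mu=d-p$.

We use a potential whose $q$th root can grow by little more than one per sample. For $S>0$, $q>1$ and $Z\ne0$ define
\[
\|Z\|_\sigma^2=\sum_{i,j}\ee^{-2g_{ij}\sigma}Z_{ij}^2,\quad
\Gamma(\sigma)=\int_\sigma^S\sqrt F,\quad
\psi_\sigma(Z)=\frac{\Gamma(\sigma)^2}{\|Z\|_\sigma^2},\quad
\Psi(Z)=\frac1S\int_0^S\psi_\sigma(Z)^q\,d\sigma .
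\]

\begin{lemma}\label{lm:potential}
Let $0<\nu<1-(2q+2)/\mu$. There is a finite $C_0$ such that for all $T\ne0$ and all $\eta\ge0$, the update $T^+$ of $T$ given by \eqref{eq:factor} satisfies
\[
\E\Psi(T^+)\le\Psi(T)+\frac q\nu\Psi(T)^{1-1/q}+C_0 .
\]
\end{lemma}

\begin{theorem}\label{thm:adaptive}
If $0<\varepsilon<1$ and $\varepsilon\mu\ge16$, then
\[
\limsup_{n\to\infty}\ \sup_{\text{adaptive rules}}\PP\Big(\NF{\sin\Theta_n}^2\le(1-\varepsilon)\frac{\Phi_*}{n}\Big)\le\kappa\mu^2\,\ee^{-\varepsilon^2\mu/16}.
\]
\end{theorem}

\begin{proof}
Take $q=\varepsilon\mu/8\ge2$ and $S=\gamma^{-1}\ln\mu$, and put $\nu_0=1-(2q+2)/\mu$. The samples have a density, so all $T_t$ exist almost surely. Let $v_t=\E\Psi(T_t)$. The squared distance from the first coordinate vector to $\operatorname{span}U^{(0)}$ is at most $\NF{T_0}^2$ and has the law $\mathrm{Beta}(\frac{d-p}2,\frac p2)$. Since $2q<d-p$, it follows that $v_0<\infty$.

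For $\nu<\nu_0$, Lemma~\ref{lm:potential} and Jensen's inequality give $v_{t+1}\le v_t+(q/\nu)v_t^{1-1/q}+C_0$. For $0<\nu'<\nu$ and $t_0$ large, the sequence $((t+t_0)/\nu')^q$ satisfies the reverse inequality and starts above $v_0$, so it dominates $v_t$. Thus $v_n\le(1+o(1))(n/\nu_0)^q$, uniformly over the rules.

Next we bound $\Psi$ from below. From $F(s+S)\le\ee^{-2\gamma S}F(s)$ and $F(s)\ge F(0)\ee^{-2\kappa\gamma s}$ we get
\[
\Gamma(0)\ge(1-1/\mu)\sqrt{\Phi_*}\ge\sqrt{F(0)}/(2\kappa\gamma).
\]
Moreover $\Gamma(\sigma)\ge\Gamma(0)-\sigma\sqrt{F(0)}$ and $\|Z\|_\sigma\le\NF Z$. Therefore
\[
\NF Z^{2q}\,\Psi(Z)\ge\frac{\Gamma(0)^{2q+1}}{(2q+1)S\sqrt{F(0)}}\ge\frac{(1-1/\mu)^{2q}\,\Phi_*^q}{(4q+2)\kappa\ln\mu}.
\]
By \eqref{eq:sintan} and Markov's inequality, the upper limit in the theorem is at most
\[
(4q+2)\kappa\ln\mu\,\Big(\frac{1-\varepsilon}{\nu_0(1-1/\mu)^2}\Big)^q .
\]
Here $4q+2\le\mu$ and $\nu_0(1-1/\mu)^2\ge1-(2q+4)/\mu\ge1-\varepsilon/2$. The last factor is thus at most $(1-\varepsilon/2)^q\le\ee^{-\varepsilon^2\mu/16}$.
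\end{proof}

In the examples of Proposition~\ref{prop:size}, repeat each of $\lambda_2,\dots,\lambda_d$ equally often. This makes $\mu$ arbitrarily large and changes neither $\kappa$ nor $\Phi_*/\off$. So the loss $(\frac14-o(1))\ln\kappa$ against offline PCA persists for all adaptive rules, with probability as close to one as we wish.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lm:step}}
With $A=I+\eta xb^\T$, the left side of \eqref{eq:factor} is
\[
\begin{bmatrix}A&\eta xy^\T\\W+\eta yb^\T&I+\eta yy^\T\end{bmatrix}.
\]
Direct multiplication gives $W^+A=W+\eta yb^\T$ and $y-W^+x=a/(1+\eta\xi)$. These identities prove \eqref{eq:factor}, and the Sherman--Morrison formula gives $A^{-1}$.

Since $r=|b-x|$, we have $4\xi=|b+x|^2-r^2\ge-r^2$. So $\eta r^2\le2$ implies $1+\eta\xi\ge\frac12$. If $\eta r^2>2$, then $w=0$ and \eqref{eq:w} is immediate. Suppose $\eta r^2\le2$. Then
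\[
|w-1|=w\eta|\xi|\le2\eta(|x|^2+|x|r)\le\eta(3|x|^2+r^2).
\]
For the last two claims use $|x|^2+|b|^2=2\xi+r^2$. If $\xi\ge0$, then $w|b_j|\le|b_j|\le|x_j|+r$. If $\xi<0$, then $|b|\le r$, so $w|b_j|\le2r$. Finally $\eta|x||b|\le\eta\xi+\eta r^2/2\le1+\eta\xi$. \qed

\subsection{Proof of Lemma~\ref{lm:ref}}
\emph{Item 1.} Let $\E'$ denote expectation given $X_1,\dots,X_{t-1}$. Write $W=W_{t-1}$, $u=\NF W$ and $v_i^2=\sum_{l\le p}\lambda_lW_{il}^2$. Since $\E'ab^\T=\underline\Lambda W-W\bar\Lambda=-G\circ W$, for fixed $i,j$ we have
\begin{equation}\label{eq:rec}
(W_t)_{ij}=(1-\eta_tg_{ij})W_{ij}+\eta_t\zeta_t+\eta_t^2R_t .
\end{equation}
At an active step $\zeta_t=wa_ib_j-\E'wa_ib_j$ and $R_t=\eta_t^{-1}\E'(w-1)a_ib_j$. At other steps both vanish. The $\zeta_t$ are martingale differences.

By \eqref{eq:mom}, the conditional $L^4$ norms of $r$ and $(Wx)_i$ are at most $K^{1/4}\sqrt{\lambda_{p+1}}\,u$ and $K^{1/4}v_i$. We use \eqref{eq:w}, H\"older's inequality and $\lambda_{p+1}\le\lambda_j$. At an active step $u\le1/\theta$, so
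\begin{align*}
(\E'\zeta_t^2)^{1/2}&\le\Big(\E'(|y_i|+|(Wx)_i|)^2(|x_j|+2r)^2\Big)^{1/2}
\le\sqrt{h_{ij}}+\sqrt{K\lambda_j}\,\big(2\sqrt{\lambda_i}\,u+3v_i/\theta\big),\\
|R_t|&\le K\lp(3+u^2)(\sqrt{\lambda_i}+v_i)\sqrt{\lambda_j}(1+u)
\le8K\lp\sqrt{\lambda_j}\,\big(\sqrt{\lambda_i}(1+u/\theta^2)+v_i/\theta^3\big).
\end{align*}

We show by induction on $t$ that
\begin{equation}\label{eq:ind}
\|(W_t)_{ij}\|_{L^2}\le2\sqrt{K\lambda_i\lambda_jQ}\qquad\text{for all }i,j .
\end{equation}
If this holds at time $t-1$, then \eqref{eq:small} gives $\|u\|_{L^2}\le2\theta^2$ and $\|v_i\|_{L^2}\le2\theta^2\sqrt{\lambda_i}$. Together with $\sqrt{KQ}\,\lp\le\theta^2$, this yields
\begin{equation}\label{eq:zR}
\|\zeta_t\|_{L^2}\le\sqrt{h_{ij}}+10\theta\sqrt{K\lambda_i\lambda_j},\qquad
\sqrt Q\,\|R_t\|_{L^2}\le40\theta\sqrt{K\lambda_i\lambda_j}.
\end{equation}
Unrolling \eqref{eq:rec} gives $(W_t)_{ij}=\sum_{k\le t}\pi_k(\eta_k\zeta_k+\eta_k^2R_k)$, where $\pi_k=\prod_{k<l\le t}(1-\eta_lg_{ij})\in[0,1]$. Use orthogonality for the $\zeta_k$, and $\sum\pi_k\eta_k^2\le\sqrt Q\,(\sum\pi_k^2\eta_k^2)^{1/2}$ for the $R_k$. The result is
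\[
\|(W_t)_{ij}\|_{L^2}\le\big(\sqrt{h_{ij}}+50\theta\sqrt{K\lambda_i\lambda_j}\big)\Big(\sum_{k\le t}\pi_k^2\eta_k^2\Big)^{1/2}.
\]
As $50\theta\le1$, this proves \eqref{eq:ind} at time $t$. For $t=n$ we have $\pi_k\le\ee^{-g_{ij}s_k}$, which gives item~1.

\emph{Item 2.} The $\pi_k$ increase with $k$, so summation by parts gives
\[
\max_t|(W_t)_{ij}|\le2\max_t\Big|\sum_{k\le t}(\eta_k\zeta_k+\eta_k^2R_k)\Big| .
\]
By Doob's inequality and \eqref{eq:zR}, the right side has $L^2$ norm at most $8\sqrt{K\lambda_i\lambda_jQ}$. Hence $\E\max_t\NF{W_t}^2\le64\theta^4$, and the probability that some step is inactive is at most $64\theta^6$. The probability that some active step has $\eta_tr^2>2$ is at most
\[
\sum_t\frac{\eta_t^2}4K\lambda_{p+1}^2\E\big[\NF{W_{t-1}}^4;\NF{W_{t-1}}\le1/\theta\big]\le\frac{\theta^4}{4}\cdot\frac{4\theta^4}{\theta^2}=\theta^6 .
\]

\emph{Item 3.} Condition on the past at an active step, so that all norms below are conditional. Write $\eta=\eta_t$. By homogeneity, consider the update of a matrix $Z$ with $\NF Z=1$. Its increment is
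\[
\Delta=\eta w(ay^\T Z-Zxb^\T)-\eta^2w^2(y^\T Zx)\,ab^\T .
\]
By \eqref{eq:mom}, \eqref{eq:w} and $u\le1/\theta$,
\begin{gather*}
\|a\|_{L^4},\|b\|_{L^4}\le2K^{1/4}\sqrt{\ld}/\theta,\qquad
\|Z^\T a\|_{L^4},\|Zb\|_{L^4}\le2K^{1/4}\sqrt{\lambda_1}/\theta,\\
\|Z^\T y\|_{L^4},\|Zx\|_{L^4}\le K^{1/4}\sqrt{\lambda_1},\qquad
\|w-1\|_{L^2}\le4\eta\sqrt K\ld/\theta^2 .
\end{gather*}
Put $c=K\lambda_1\ld/\theta^3$. Since $\eta w|x||b|\le1$, we have $\NF\Delta\le4\eta|a||Z^\T y|+2\eta|b||Zx|$, and so $\E'\NF\Delta^2\le144c\eta^2$. Since $\E'(ay^\T Z-Zxb^\T)=-G\circ Z$,
\begin{align*}
\E'\langle Z,\Delta\rangle&\le-\eta\gamma+\eta\E'|w-1|\big(|Z^\T a||Z^\T y|+|Zx||Zb|\big)+4\eta^2\E'|Z^\T y||x||Z^\T a||b|\\
&\le-\eta\gamma+32c\eta^2 .
\end{align*}
Thus $\E'\NF{Z+\Delta}^2\le\exp(-2\eta\gamma+208c\eta^2)$. The same bound clearly holds at an inactive step. Multiply over $t$ and use $\ee^{208cQ}\le\ee^{208\theta}<65$. \qed

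\subsection{Proof of Lemma~\ref{lm:window}}\label{sec:pf-window}
\emph{Step 1: a large step cannot reliably land on $\cU_*$.} We claim that there is $\delta_1\in(0,1)$ such that
\begin{equation}\label{eq:nohit}
\PP\big((\alpha+|X|^2)PV_*=PXx^\T\big)\le1-\delta_1
\end{equation}
for all $\alpha\ge0$ and all orthogonal projectors $P$ of rank $d-p$.

Otherwise the identity holds for some $\alpha_k,P_k$ on events $\mathbb A_k$ whose probabilities tend to one. Put $c_k=\E[\alpha_k+|X|^2;\mathbb A_k]$. Integrating over $\mathbb A_k$ gives $P_kV_*(c_kI-\bar\Lambda)\to0$. As $F\not\equiv0$, we have $\ld>\lambda_1$, so $(c_k-\lambda_1)/(1+\alpha_k)$ is eventually bounded below by a positive number. Hence $(1+\alpha_k)P_kV_*\to0$. It follows that $P_k\to I-V_*V_*^\T$ and that $\E[\NF{P_kXx^\T};\mathbb A_k]=c_k\NF{P_kV_*}\to0$. So $yx^\T=0$ almost surely, which contradicts $F\not\equiv0$.

From now on $\delta<\delta_1$. Choose events $\HH_n$ of probability at least $1-\delta$ with
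\[
\E[\NF{\sin\Theta_n}^2;\HH_n]\le\cR_n^\delta+\min(1,\eta_n^2)/n .
\]
Call a deterministic sequence $m=m(n)\in\{0,\dots,n\}$ \emph{tame} if $s_m$ is bounded and $Q_m\to0$.

\emph{Step 2: if $m$ is tame, then $m\ge1$ for large $n$, and $\eta_m\to0$.} Let $B$ be the ordered product of the factors $I+\eta_tX_tX_t^\T$ with $m<t\le n$. Expand it in the centered matrices $X_tX_t^\T-\Lambda$. Terms that involve different sets of times are orthogonal in $L^2$. The term of a given set has squared $L^2$ norm at most $\ee^{2\lambda_1s_m}\prod_t(\eta_t^2\E\NF{XX^\T-\Lambda}^2)$, the product being over that set. Therefore
\begin{equation}\label{eq:hoeff}
B=\Pi+B^{(1)}+O_{\PP}(Q_m),\qquad B^{(1)}=O_{\PP}(Q_m^{1/2}).
\end{equation}
Here $B^{(1)}$ is the sum of the first-order terms, and $\Pi=\prod_{t>m}(I+\eta_t\Lambda)$ is diagonal, with bounded entries that are at least one.

Apply \eqref{eq:back} with $M=B$. Since $B^{-1}-\Pi^{-1}\to0$ in probability, we get
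\begin{equation}\label{eq:close}
\mathbf 1_{\HH_n}\NF{\sin\Theta_m}\to0\quad\text{in probability}.
\end{equation}
This excludes $m=0$ for large $n$, because $\Theta_0\ne0$ almost surely.

Suppose that $\alpha_n=1/\eta_m$ stays bounded along a subsequence. Apply \eqref{eq:back} to step $m$ alone, for which $M^{-1}=I-X_mX_m^\T/(\alpha_n+|X_m|^2)$. By \eqref{eq:close} there are $\epsilon_n\to0$ with
\[
\PP\Big(\NF{(\alpha_n+|X_m|^2)PV_*-PX_mx_m^\T}\le\epsilon_n(\alpha_n+|X_m|^2)\Big)\ge1-\delta-o(1),
\]
where $P$ projects onto $(\operatorname{span}U^{(m-1)})^\perp$. As $P$ is independent of $X_m$, the same holds for some deterministic $P_n$. Pass to a subsequence on which $(\alpha_n,P_n)$ converges. The reverse Fatou lemma then contradicts \eqref{eq:nohit}. Hence $\eta_m\to0$.

\emph{Step 3: if $m<n$ is tame, then}
\begin{equation}\label{eq:varlow}
\cR_n^\delta\ge(1-\omega(\delta)-o(1))\sum_{t>m}\eta_t^2F(s_t).
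\end{equation}
In block notation, $T_n=(B_{21}+B_{22}T_m)(B_{11}+B_{12}T_m)^{-1}$. By \eqref{eq:hoeff} and \eqref{eq:close}, this is well defined on $\HH_n$ outside an event of vanishing probability, and there
\[
T_n=\Pi_{22}T_m\Pi_{11}^{-1}+N+o_{\PP}(Q_m^{1/2}),\qquad N=B^{(1)}_{21}\Pi_{11}^{-1}.
\]
The matrix $N$ is independent of $T_m$, and
\[
N_{ij}=\sum_{t>m}\frac{\eta_t\,(y_t)_i(x_t)_j}{1+\eta_t\lambda_j}\prod_{k>t}\frac{1+\eta_k\lambda_i}{1+\eta_k\lambda_j},\qquad
v_{ij}:=\E N_{ij}^2=(1+o(1))\,h_{ij}\sum_{t>m}\eta_t^2\ee^{-2g_{ij}s_t}.
\]
We keep only the pairs with $h_{ij}>0$. For them $v_{ij}\asymp Q_m$.

Consider all linear combinations $\zeta$, of variance one, of independent copies of one of these $y_ix_j$. Their squares are uniformly integrable. To see this, split $y_ix_j$ into a bounded centered part and a centered part of small $L^2$ norm; the combinations of the first part have bounded fourth moments. Put
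\[
\chi(c)=\inf_{z\in\R,\ \zeta}\E\min\{(z+\zeta)^2,c\}\le1 .
\]
For $|z|\ge4$ and $c\ge4$ the expectation is at least $3$, by Chebyshev's inequality. For $|z|\le4$ it tends to $1+z^2$ uniformly as $c\to\infty$. Hence $\chi(c)\to1$.

The function $\min\{z^2,c\}$ is bounded and Lipschitz. Conditioning on $U^{(m)}$ therefore gives
\[
\E\big[\min\{(T_n)_{ij}^2,c\,v_{ij}\};\HH_n\big]\ge(\chi(c)-c\delta-o(1))\,v_{ij},
\]
where the integrand is read as zero if $T_n$ does not exist. Since $z/(1+z)$ increases and $\sum v_{ij}\to0$, \eqref{eq:sintan} gives $\NF{\sin\Theta_n}^2\ge(1-o(1))\sum\min\{(T_n)_{ij}^2,c\,v_{ij}\}$. Taking $c=\delta^{-1/2}$ proves \eqref{eq:varlow} with $\omega(\delta)=1-\chi(\delta^{-1/2})+\delta^{1/2}$. Choose $\delta_0<\delta_1$ so small that $\omega<1$ on $(0,\delta_0]$.

\emph{Step 4: conclusion.} Choose $\epsilon_n\to0$ with $\cR_n^\delta=o(\epsilon_n)$. Let $m$ be the least index with $s_m\le S$ and $Q_m\le\epsilon_n$. This sequence is tame, so by Step~2 the sequence $m-1$ is tame as well. Step~3 gives
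\[
\cR_n^\delta\ge(1-\omega(\delta)-o(1))\sum_{t\ge m}\eta_t^2F(s_t)\ge(1-\omega(\delta)-o(1))F(S)\,Q_{m-1}.
\]
So $Q_{m-1}\le\epsilon_n$ for large $n$, and the minimality of $m$ forces $s_{m-1}>S$. Thus $\{t:s_t\le S\}=\{m,\dots,n\}$, and all the claims follow. \qed

\subsection{Proof of Lemma~\ref{lm:potential}}
Constants in this proof may depend on $\Lambda,S,q,\nu$, but not on $T$ or $\eta$. The function $\Psi$ is positive and smooth away from $0$, and it is homogeneous of degree $-2q$. Put $\nu_0=1-(2q+2)/\mu$.

\emph{Step 1: an integrability bound valid for all rates.} Let $\cU$ have tangent matrix $T$, and let $P$ project onto $\cU^\perp$. Take a unit vector $v\in\cU_*$ with $|Pv|=\|\sin\Theta(\cU)\|_2$. The updated subspace lies in $\cU+\R X$, so
\[
\NF{T^+}\ge\operatorname{dist}(v,\cU+\R X)=\|\sin\Theta(\cU)\|_2\,\sin\angle(Pv,PX).
\]
On $\cU^\perp$ the covariance of $PX$ has eigenvalues in $[\lambda_d,\lambda_1]$. The direction of $PX$ therefore has a bounded density on the sphere, and $\PP(\sin\angle(Pv,PX)\le z)\le Cz^{d-p-1}$. Since $d-p-1\ge\mu-1>2q+1$,
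\begin{equation}\label{eq:UI}
\|\sin\Theta(\cU)\|_2^{2q}\;\|\Psi(T^+)\|_{L^{1+1/(2q)}}\le C .
\end{equation}

\emph{Step 2: noise decreases $\Psi$.} Fix $x\ne0$, put $N=yx^\T$, and let $\E_y$ integrate over $y$. The inner product of $\|\cdot\|_\sigma$ satisfies
\[
\langle Z,N\rangle_\sigma=(\ee^{\sigma\underline\Lambda}y)^\T(\ee^{\sigma\underline\Lambda}Z\ee^{-\sigma\bar\Lambda})(\ee^{-\sigma\bar\Lambda}x).
\]
The largest eigenvalue of the covariance of $\ee^{\sigma\underline\Lambda}y$ has multiplicity $\mu$, so it is at most $1/\mu$ of the trace. Hence $\E_y\langle Z,N\rangle_\sigma^2\le\mu^{-1}\|Z\|_\sigma^2\,\E_y\|N\|_\sigma^2$. Differentiating twice gives
\begin{align}
\tfrac12\E_y\nabla^2\Psi(Z)[N,N]
&=\frac1S\int_0^S\psi_\sigma^q\,\E_y\Big(-q\frac{\|N\|_\sigma^2}{\|Z\|_\sigma^2}+2q(q+1)\frac{\langle Z,N\rangle_\sigma^2}{\|Z\|_\sigma^4}\Big)d\sigma\notag\\
&\le-\frac{q\nu_0}S\int_0^S\psi_\sigma^q\,\frac{\E_y\|N\|_\sigma^2}{\|Z\|_\sigma^2}\,d\sigma<0 .\label{eq:super}
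\end{align}
The map $z\mapsto\Psi(Z+zx^\T)$ has at most one singular point. A Brownian motion with covariance $\underline\Lambda$ started at $0$ misses this point, because $d-p\ge2$. It\^o's formula and Fatou's lemma now yield
\begin{equation}\label{eq:strict}
\E\Psi(Z+\alpha yx^\T)<\Psi(Z)\qquad\text{for }Z\ne0,\ \alpha>0 .
\end{equation}

\emph{Step 3: compactness.} Suppose that the lemma fails with $C_0=k$ at some $(T,\eta)$, for each $k=1,2,\dots$. We suppress the index $k$. Necessarily $\eta>0$, and \eqref{eq:UI} forces $\varrho:=\NF T\to0$. By \eqref{eq:UI} again, the variables $\Psi(T^+/\varrho)$ are uniformly integrable. Along a subsequence, $T/\varrho\to Z\ne0$ and $\eta/\varrho\to\alpha\in[0,\infty]$. The failure of the lemma implies
\begin{equation}\label{eq:fail}
\liminf\E\Psi(T^+/\varrho)\ge\Psi(Z)>0 .
\end{equation}
By \eqref{eq:factor}, $(T^+-T)/\varrho=ab^\T/(\varrho/\eta+\varrho\xi)$. If $\alpha=\infty$, this tends to infinity almost surely, which contradicts \eqref{eq:fail}. If $0<\alpha<\infty$, then $T^+/\varrho\to Z+\alpha yx^\T$ almost surely, and \eqref{eq:strict} contradicts \eqref{eq:fail}.

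It remains to treat $\epsilon:=\eta/\varrho\to0$. On the event $|X|^2\le\epsilon^{-1/2}$ we have, for large $k$,
\[
T^+-T=\eta ab^\T+O(\eta^2|X|^4)=\eta yx^\T+O(\eta\varrho|X|^2),\qquad\NF{T^+-T}\le\varrho/2 .
\]
The complementary event has probability $O(\epsilon^l)$ for every $l$. By \eqref{eq:UI} and H\"older's inequality, it contributes $o(\epsilon^2\varrho^{-2q})$ to $\E\Psi(T^+)$, and the same is true for the terms of the Taylor polynomial. The derivatives of $\Psi$ of order $l$ are $O(\varrho^{-2q-l})$ within distance $\varrho/2$ of $T$. Taylor's formula therefore gives
\[
\E\Psi(T^+)-\Psi(T)=-\eta\nabla\Psi(T)[G\circ T]+\frac{\eta^2}2\E\nabla^2\Psi(T)[yx^\T,yx^\T]+o(\eta^2\varrho^{-2q-2}).
\]

We have $\E\|yx^\T\|_\sigma^2=F(\sigma)$. So \eqref{eq:super} bounds the second term by a negative quantity of exact order $\eta^2\varrho^{-2q-2}$, which absorbs the error when $\nu_0$ is replaced by $\nu$. For the first term, the derivative of $\|T\|_\sigma^2$ in the direction $-G\circ T$ equals $\partial_\sigma\|T\|_\sigma^2$, and $\Gamma'=-\sqrt F$. With $z_\sigma=\eta\,\Gamma(\sigma)\sqrt{F(\sigma)}/\|T\|_\sigma^2$ we obtain, for large $k$,
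\[
\E\Psi(T^+)-\Psi(T)\le\frac1S\int_0^S\Big(\eta\,\partial_\sigma(\psi_\sigma^q)+q\,\psi_\sigma^{q-1}(2z_\sigma-\nu z_\sigma^2)\Big)d\sigma .
\]
The first summand has a nonpositive integral, because $\psi_S=0$. In the second, $2z-\nu z^2\le1/\nu$. By Jensen's inequality the right side is at most $(q/\nu)\Psi(T)^{1-1/q}$. This contradicts the choice of $(T,\eta)$. \qed

\section{Conclusion}\label{sec:concl}
Under fourth moments alone, the best mean squared error of Oja's algorithm with deterministic rates is $(\Phi_*+o(1))/n$. The order $\varphi/n$ in \cite{Liang} is the correct one when the number of samples is unknown. When it is known, the loss against offline PCA drops from $\rho$ to at most $1+\ln\rho$. A logarithmic loss remains in the worst case even for adaptive rates, so removing it takes a change of method, such as the averaging of \cite{PRS}.

The results have limits. They need a positive gap, and we do not improve the gap-free statement in \cite{Liang}. The rates that attain $\Phi_*$ depend on the function $F$. The lower bounds are asymptotic in $n$ for a fixed distribution. Theorem~\ref{thm:adaptive} does not cover non-Gaussian data, small multiplicities, or rates that depend on the current sample.

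\end{document}
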